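\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\one}{\mathbf{1}}

\title{Poissonian Decimation in Solvable Two-charge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The solvable two-charge ensembles of \cite{F84, RSX13, SS14} are log-gases with charges $1$ and $2$, a fixed even total charge $N$ and a fugacity $X$. Sharp limit theorems for their number of unit charges were proved in \cite{DHR17}. We ask whether this number counts anything in the spectrum of a random matrix.

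It does. Cut the circle at Poisson points of intensity $X$, giving double weight to the event of no cut. In each arc, put a charge $2$ on every second eigenvalue of an independent COE matrix, and put a charge $1$ at the end of the arc if an eigenvalue is left over. We prove that the result is exactly the circular two-charge ensemble, which extends the Mehta--Dyson decimation theorem to every fugacity. The same rule, applied to a tilted GOE matrix of size $N+1$, gives the ensemble on the line with harmonic potential. For that ensemble we deduce the exact joint law of the position and the charge of the rightmost particle. When $X$ is of order $N^{1/6}$, the limit law of the position belongs to an explicit Painlev\'e II family that joins the GSE and GOE Tracy--Widom distributions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The two-charge ensemble}
Fix an even integer $N=2n$ and let $E$ be $\R$ or $\T=\R/2\pi\mathbb Z$. On the line we set $d(x,y)=|x-y|$ and $w(x)=e^{-x^2/2}$. On the circle we set $d(x,y)=|e^{ix}-e^{iy}|$ and $w=1$. A configuration consists of positions $z_1<\dots<z_m$, taken in $[0,2\pi)$ on the circle, and charges $c_1,\dots,c_m\in\{1,2\}$ with sum $N$. Its Boltzmann weight is
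\[
W_c(z)=\prod_{i<j}d(z_i,z_j)^{c_ic_j}\prod_i w(z_i)^{c_i}.
\]
Let $L$ be the number of unit charges, which is even. The two-charge ensemble with fugacity $X>0$ is the probability measure
\begin{equation}\label{law}
\frac{X^L\,W_c(z)\,dz}{Z_N(X)},\qquad Z_N(X)=\sum_c X^L\int_{z_1<\dots<z_m}W_c(z)\,dz .
\end{equation}
For $k$ unit charges at $y_1<\dots<y_k$ we write $W(y)$ for the weight and $C_k$ for its integral. Thus $W/C_k$ is the eigenvalue density of the Gaussian or circular orthogonal ensemble, $\mathrm{GOE}_k$ or $\mathrm{COE}_k$. The law \eqref{law} tends to the orthogonal ensemble of size $N$ as $X\to\infty$, and to the symplectic ensemble of size $n$ as $X\to0$.

Dal Borgo, Hovhannisyan and Rouault \cite{DHR17} proved large deviation principles and mod-Gaussian convergence for $L$. They use that $L/2$ has the law of a sum of independent Bernoulli variables. This fact comes from the evaluation of a Pfaffian, and it does not point to a mechanism that produces unit charges. For the double charges at $X=0$ a mechanism is classical: one keeps every second eigenvalue of an orthogonal ensemble. This suggests a question. \emph{Does $L$ count something in the spectrum of a single matrix of orthogonal type, and can the whole gas be read from that spectrum?} We show that the answer is yes for every $X$. It suffices to restart the decimation at Poisson points.

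Subsections \ref{intro:line} and \ref{intro:circle} describe earlier work and our results in the two geometries. Subsection \ref{intro:frame} defines the decimation and proves the two lemmas on which the paper rests. The line is treated in Section \ref{sec:line} and the circle in Section \ref{sec:circle}. These two sections can be read independently.

\subsubsection{The ensemble on the real line}\label{intro:line}
Rider, Sinclair and Xu \cite{RSX13} introduced this model, proved that it is a Pfaffian point process, and evaluated $Z_N(X)$ as a Laguerre polynomial in $-X^2$. Skew-orthogonal polynomials for the other classical weights are studied in \cite{FL19}. An investigation of the edge and of the rightmost particles is announced in \cite{RSX13}, but we know of no published account.

Theorem \ref{thm:line} constructs the ensemble from a real symmetric matrix of size $N+1$. Its limit $X\to0$ is the theorem of Forrester and Rains \cite{FR01} that the even-numbered eigenvalues of $\mathrm{GOE}_{2n+1}$ form $\mathrm{GSE}_n$. Theorem \ref{thm:exact} then gives the law of the position $z_*$ and charge $c_*$ of the rightmost particle, for all even $N$ and all $X>0$.

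This formula reveals a transition between the two scalings $X=1$ and $X=\sqrt{2n\gamma}$ considered in \cite{DHR17}. If $X/(\sqrt2N^{1/6})\to\chi\in[0,\infty)$, then by Theorem \ref{thm:edge}
\[
\P\Big[\sqrt2N^{1/6}\big(z_*-\sqrt{2N}\big)\le s\Big]\longrightarrow
F^{(\chi)}(s)=F_1(s)\,\frac{1+\alpha(s)+\beta(s)}{2}.
\]
Here $F_1$ is the GOE Tracy--Widom distribution and
\begin{equation}\label{lax}
\alpha'=-q\beta,\qquad \beta'=\chi\beta-q\alpha,\qquad \lim_{s\to+\infty}(\alpha,\beta)=(1,0),
\end{equation}
where $q$ is the Hastings--McLeod solution of Painlev\'e II. Moreover $\P[c_*=1]\to\chi\int_\R(F^{(\chi)}-F_1)$. As $\chi$ goes from $0$ to $\infty$, $F^{(\chi)}$ goes from the GSE law to the GOE law. Baik and Rains \cite{BR01} found an interpolation between the same two laws for random involutions. It also involves the Lax pair of Painlev\'e II, through a different formula. For $\chi>0$, Corollary \ref{cor:airy} identifies the limit of the whole configuration near the edge.

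\subsubsection{The ensemble on the circle}\label{intro:circle}
This model is due to Forrester, see \cite{F84} and \cite[Section 6.7]{F10}. It was studied in the form \eqref{law} by Shum and Sinclair \cite{SS14}. Its correlation functions and their bulk limits are known, and
\begin{equation}\label{product}
Z_N(X)=C_N\prod_{k=1}^n\Big(X^2+\big(k-\tfrac12\big)^2\Big).
\end{equation}

Theorem \ref{thm:circle} constructs the ensemble from a COE matrix and independent cuts. In this construction $L$ is the number of arcs that contain an odd number of eigenvalues. The construction also couples the gas to the COE so that, in every arc, the charge and the number of eigenvalues differ by at most one. This determines the maximal fluctuation of the charge up to a tight error, uniformly in the fugacity (Corollary \ref{cor:rigid}).

The case without cuts is the theorem of Mehta and Dyson \cite{MD63} that alternate eigenvalues of $\mathrm{COE}_{2n}$ form $\mathrm{CSE}_n$. Earlier extensions change the temperature \cite{F09}, or weight the orthogonal ensemble by an exponential of its alternate gaps \cite{FR04}; see the survey \cite{F24}. In those results the decimated ensemble has one species and a fixed number of particles.

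\subsection{The framework of Poissonian decimation}\label{intro:frame}
Let $Y$ and $\Pi$ be disjoint, locally finite subsets of $E$, called \emph{levels} and \emph{cuts}. The components of $E\setminus\Pi$ are called \emph{pieces}, and we assume that each contains finitely many levels. On the circle, ``from left to right'' means counterclockwise.

\begin{definition}\label{def:dec}
In each piece, number the levels $1,2,3,\dots$ from left to right. Put a charge $2$ on each even-numbered level. If the piece contains an odd number of levels and has a right endpoint, put a charge $1$ on that endpoint. The resulting configuration is the \emph{decimation of $Y$ by $\Pi$}. The odd-numbered levels are called \emph{openers}.

If $E=\T$, $\Pi=\emptyset$ and $|Y|$ is even, there are two decimations, one for each set of alternate levels.
\end{definition}

Equivalently, each opener slides to the right until it meets a cut, where it stops, or a level, with which it merges.

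To keep track of the openers, define a \emph{pattern} $(c,z,u)$ to be a configuration $(c,z)$ of total charge $N$ together with points $u_i\in(z_{i-1},z_i)$, $1\le i\le m$. Here $z_0=-\infty$ on the line and $z_0=z_m-2\pi$ on the circle. Given a pattern, $y=(y_1,\dots,y_N)$ denotes the increasing list made of all the $u_i$ and of those $z_i$ with $c_i=2$. The \emph{displacement} of the pattern is
\[
\phi=\sum_{i=1}^m(z_i-u_i).
\]
We say that $(Y,\Pi)$ \emph{produces} $(c,z,u)$ if $(c,z)$ is a decimation of $Y$ by $\Pi$ with openers $u$.

\begin{lemma}[Density of the pattern]\label{lem:mecke}
Let $\Pi$ be a Poisson process of intensity $X$ on $E$. Let $p$ be an integrable function, of any sign, on the $N$-point subsets of $E$. For every bounded measurable $H$,
\[
\int p(Y)\,\E\Big[\sum_{(c,z,u)\text{ produced by }(Y,\Pi)}H(c,z,u)\Big]dY
=\sum_c\iint H(c,z,u)\,p(y)\,X^Le^{-X\phi}\,du\,dz .
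\]
\end{lemma}

\begin{proof}
The pair $(Y,\Pi)$ produces $(c,z,u)$ if and only if
\begin{equation}\label{compat}
Y=\{y_1,\dots,y_N\},\qquad \{z_i:c_i=1\}\subset\Pi,\qquad \Pi\cap\bigcup_i(u_i,z_i)=\emptyset .
\end{equation}
These conditions are clearly necessary. Conversely, they imply that each piece, taken with its right endpoint, contains a run of whole pairs $(u_i,z_i)$ in which only the last $z_i$ can be a cut. So the $u_i$ are the odd-numbered levels, and the charges are those of Definition \ref{def:dec}. On the uncut circle, \eqref{compat} describes exactly the two decimations.

The sum over patterns is therefore a sum over the subset of $Y$ made of the openers and over the subset of $\Pi$ that carries the unit charges. The first sum turns $dY$ into $du\prod_{c_i=2}dz_i$. By the multivariate Mecke formula \cite[Theorem 4.4]{LP17}, the second sum becomes an integral against $X^L\prod_{c_i=1}dz_i$, multiplied by the probability $e^{-X\phi}$ of the last condition in \eqref{compat}.
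\end{proof}

For a $C^1$ function $f$ with values in $\C^D$, set $f^{[1]}=f$, $f^{[2]}=f\wedge f'$, and
\[
f_c(z)=f^{[c_1]}(z_1)\wedge\dots\wedge f^{[c_m]}(z_m).
\]
We identify an exterior product of $D$ vectors with their determinant. The next lemma is the method of integration over alternate variables \cite{MD63}, with an exponential weight of the kind used in \cite{FR04}. In our applications it is a determinantal form of a Dixon--Anderson type integral \cite[Chapter 4]{F10}.

\begin{lemma}[Integration over the openers]\label{lem:open}
Let $\lambda>0$ and $g=f'+\lambda f$. On the line, assume that $e^{\lambda x}f(x)$ tends to $0$ and $e^{\lambda x}g(x)$ is integrable at $-\infty$, and put $\eta=0$. On the circle, assume that $f$ is defined on $\R$ with $f(x-2\pi)=-f(x)$, and put $\eta=e^{-2\pi\lambda}$. Then for every configuration $(c,z)$,
\[
\int e^{-\lambda\phi}\,g(y_1)\wedge\dots\wedge g(y_N)\,du=(1+\eta)\,f_c(z).
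\]
\end{lemma}

\begin{proof}
Let $v_i=e^{\lambda z_i}f(z_i)$, so that $v_0=-\eta v_m$ in both cases. Integration over $u_i$ replaces the factor $g(u_i)$ by $e^{-\lambda z_i}(v_i-v_{i-1})$. Since $v_m-v_1$ is the sum of the differences with $i\ge2$,
\[
(v_1+\eta v_m)\wedge(v_2-v_1)\wedge\dots\wedge(v_m-v_{m-1})=(1+\eta)\,v_1\wedge\dots\wedge v_m .
\]
So, up to the factor $1+\eta$, each $g(u_i)$ is replaced by $f(z_i)$. If $c_i=2$, the next factor is $g(z_i)$, and $f(z_i)\wedge g(z_i)=f(z_i)\wedge f'(z_i)$.
\end{proof}

\section{The results for the two-charge ensemble on the line}\label{sec:line}

\subsection{Arbitrary fugacity}
For real $X$ we use the functions
\begin{equation}\label{fg}
f_k(x)=x^{k-1}w(x),\qquad g_k=f_k'+Xf_k\quad(1\le k\le N),\qquad g_{N+1}=w .
\end{equation}
For $k\le N$, $g_k/w$ is a polynomial with leading term $-x^k$. Vandermonde's formula therefore gives
\begin{equation}\label{vdm}
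\det[g_k(y_j)]_{k,j\le N+1}=\prod_{i<j}(y_j-y_i)\prod_jw(y_j).
\end{equation}
In its confluent form, it gives $f_c(z)=W_c(z)$ for $f=(f_1,\dots,f_N)$. Since $e^{Xt}g_k=(e^{Xt}f_k)'$ for $k\le N$, we also have
\begin{equation}\label{lapg}
\int_\R e^{Xt}g_k(t)\,dt=\sqrt{2\pi}\,e^{X^2/2}\,\one_{k=N+1}.
\end{equation}

\begin{theorem}[Matrix model]\label{thm:line}\ \\
Let $X>0$. Choose a real symmetric matrix $G$ of size $N+1$ and a real number $\tau$ with joint density proportional to
\[
e^{-\frac12\operatorname{tr}G^2+X\tau}\,\one_{\det(\tau-G)<0}.
\]
Given $(G,\tau)$, let $\Pi$ consist of $\tau$ and of a Poisson process of intensity $X$ on $(-\infty,\tau)$. Then the decimation of the spectrum of $G$ by $\Pi$ has the law \eqref{law}.
\end{theorem}

\begin{proof}
The condition $\det(\tau-G)<0$ says that the last piece $(\tau,\infty)$ contains an odd number of levels. Equivalently, the largest level is an opener $u_{m+1}$ followed by no charge. The other $N$ levels give a pattern $(c,z,u)$ with $z_m<u_{m+1}$. These data are characterized by \eqref{compat}, with $u_{m+1}$ added to $Y$ and $(u_{m+1},\infty)$ added to the intervals free of cuts.

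Give the spectrum the measure $W(Y)\,dY$ and $\tau$ the measure $Xe^{X\tau}d\tau$. On $\{\tau\le T\}$, the measure of $\Pi$ is then $e^{XT}$ times the law of a Poisson process of intensity $X$ on $(-\infty,T]$. Since $\tau<u_{m+1}$, the proof of Lemma \ref{lem:mecke} shows that on $\{u_{m+1}<T\}$ the data have density
\[
e^{XT}\,W(y,u_{m+1})\,X^Le^{-X\phi}e^{-X(T-u_{m+1})}=W(y,u_{m+1})\,X^Le^{-X\phi+Xu_{m+1}} .
\]
This does not depend on $T$, so it holds everywhere.

Put $f_{N+1}(x)=\int_{-\infty}^xe^{-X(x-t)}w(t)\,dt$. Then $f=(f_1,\dots,f_{N+1})$ and $g=(g_1,\dots,g_{N+1})$ satisfy $g=f'+Xf$. By \eqref{vdm} and Lemma \ref{lem:open}, integration over all the openers gives
\[
X^Lf_c(z)\wedge\int_{z_m}^\infty e^{Xt}g(t)\,dt .
\]
The integral of $e^{Xt}g(t)$ over $(-\infty,z_m)$ is $e^{Xz_m}f(z_m)$, and $f_c(z)\wedge f(z_m)=0$. We may therefore integrate over all of $\R$. By \eqref{lapg} the result is $\sqrt{2\pi}e^{X^2/2}X^LW_c(z)$. This is proportional to \eqref{law}, and in particular the total mass is finite.
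\end{proof}

We turn to the rightmost particle. Let $\varphi_k$ be the orthonormal Hermite functions, and let $\mathcal H_k$ be the span of $\varphi_0,\dots,\varphi_{k-1}$. Let $G_k$ be a $\mathrm{GOE}_k$ matrix. We write $G_k\le s$ when all its eigenvalues are at most $s$, and set $\Phi_k(s)=\P[G_k\le s]$. For $s\in\R\cup\{+\infty\}$ define
\[
h_s(t)=\kappa_N\,w(t)\,\E\big[\det(t-G_N)\,\big|\,G_N\le s\big],
\]
where $\kappa_N$ is the leading coefficient of $\varphi_N/w$, so that $h_s-\varphi_N\in\mathcal H_N$. The following lemma is a form of the Heine formula for skew-orthogonal polynomials \cite{E01}.

\begin{lemma}\label{lem:heine}
We have $h_\infty=\varphi_N$. For $s\in\R$ and $f\in\mathcal H_N$,
\begin{equation}\label{orth}
\int_{-\infty}^sh_sf=b_s\,f(s),\qquad\text{where}\quad b_s=\frac{\Phi_{N+1}(s)}{2\,\Phi_N(s)}\int_\R\varphi_N .
\end{equation}
Moreover,
\begin{equation}\label{odd}
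\P\big[\det(\tau-G_{N+1})<0\big]=\int_\tau^\infty\varphi_N\Big/\int_\R\varphi_N .
\end{equation}
\end{lemma}

\begin{proof}
Regard $t$ as one more eigenvalue and sum over its rank. For every bounded $f$ this gives
\begin{equation}\label{alt}
\int_{-\infty}^sh_sf=\frac{\kappa_N}{C_N\Phi_N(s)}\int_{y_1<\dots<y_{N+1}\le s}W(y)\sum_{j=1}^{N+1}(-1)^{j-1}f(y_j)\,dy .
\end{equation}
If $f\in\mathcal H_N$, then $f'\in\mathcal H_{N+1}$. So the determinant of the $N+2$ functions $w,xw,\dots,x^Nw,f'$ at any $N+2$ points vanishes. Expand it along the row of $f'$ and integrate over ordered points below $s$:
\[
\int_{y_1<\dots<y_{N+1}\le s}W(y)\int_{-\infty}^sf'(t)\prod_j\operatorname{sgn}(t-y_j)\,dt\,dy=0 .
\]
The inner integral equals $f(s)-2\sum_j(-1)^{j-1}f(y_j)$. Hence
\[
\int_{-\infty}^sh_sf=\frac{\kappa_NC_{N+1}\Phi_{N+1}(s)}{2\,C_N\Phi_N(s)}\,f(s).
\]
For $s=\infty$ this says that $h_\infty\perp\mathcal H_N$, so $h_\infty=\varphi_N$. Now take $s=\infty$ in \eqref{alt}. The choice $f=1$ gives $\int\varphi_N=\kappa_NC_{N+1}/C_N$, which proves \eqref{orth}. The choice $f=\one_{(\tau,\infty)}$ gives \eqref{odd}.
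\end{proof}

Set
\[
\gamma_k(X)=\int_\R e^{Xt}\varphi_k(t)\,dt,\qquad r_s(X)=\frac1{\gamma_N(X)}\int_\R e^{Xt}h_s(t)\,dt .
\]
The proof below shows in particular that $\gamma_N>0$ on $\R$.

\begin{theorem}[Exact law of the rightmost particle]\label{thm:exact}\ \\
For every even $N$ and every $X>0$,
\[
\P[z_*\le s]=\Phi_N(s)\,\frac{r_s(X)+r_s(-X)}2 ,
\]
and the measure $\P[z_*\in ds,\ c_*=1]$ has density
\[
p_1(s)=X\,\Phi_N(s)\,\frac{r_s(X)-r_s(-X)}2 .
\]
\end{theorem}

\begin{proof}
Consider the following polynomial in $X$:
\[
A_s(X)=\int_{y_1<\dots<y_N\le s}p(y)\,dy,\qquad p(y)=\det[g_k(y_j)]_{k,j\le N}.
\]
Let $X>0$, and let $\Pi$ be a Poisson process of intensity $X$ on the whole line. Almost surely each $Y$ produces exactly one pattern. Lemma \ref{lem:mecke}, applied to the signed density $p$, gives
\[
A_s(X)=\sum_c\iint\one_{y_N\le s}\,p(y)\,X^Le^{-X\phi}\,du\,dz .
\]
By Lemma \ref{lem:open}, $\int p(y)e^{-X\phi}du=W_c(z)$. So the patterns with $z_m\le s$ contribute $Z_N(X)\P[z_*\le s]$. The other patterns have $c_m=1$ and $u_m\le s<z_m$. Since $\int_s^\infty e^{-X(z_m-u_m)}dz_m=X^{-1}e^{-X(s-u_m)}$, integrating over $z_m$ amounts to setting $z_m=s$ and dividing by $X$. Therefore
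\[
A_s(X)=Z_N(X)\,\P[z_*\le s]+X^{-1}Z_N(X)\,p_1(s).
\]
Because $L$ is even, the first term is an even polynomial in $X$ and the second is an odd one. They are thus the even and odd parts of $A_s$. Likewise $A_\infty=Z_N$, which is even and positive on $\R$.

Next, multiply \eqref{vdm} by $e^{Xy_{N+1}}$ and integrate over $y_{N+1}\in\R$ and $y_1<\dots<y_N\le s$. By \eqref{lapg}, for all real $X$,
\[
\sqrt{2\pi}\,e^{X^2/2}A_s(X)=\frac{C_N\Phi_N(s)}{\kappa_N}\int_\R e^{Xt}h_s(t)\,dt .
\]
Dividing by the case $s=\infty$ gives $A_s(\pm X)/Z_N(X)=\Phi_N(s)r_s(\pm X)$, and the theorem follows.
\end{proof}

\subsection{The fugacity of order at most $N^{1/6}$}
Put $\delta=2^{-1/2}N^{-1/6}$ and $\nu=2^{-1/4}N^{1/12}$. We use three known facts.
\begin{enumerate}
\item[(A)] Let $B_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(s+x+y)$, and let $a_s=\Ai(s+\cdot)$. Then $\|B_s\|<1$, and $q(s)=\big((1-B_s^2)^{-1}a_s\big)(0)$ is the solution of $q''=sq+2q^3$ with $q\sim\Ai$ at $+\infty$ \cite{TW94}. It is positive \cite{HM80}. With $\mu(s)=\int_s^\infty q$, the functions
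\[
F_1(s)=\exp\Big(-\frac{\mu(s)}2-\frac12\int_s^\infty(t-s)q(t)^2dt\Big),\qquad F_4=\frac{1+e^{\mu}}2\,F_1
\]
are the GOE and GSE Tracy--Widom distribution functions, the latter up to the customary rescaling of its argument \cite{TW96}.
\item[(B)] Center the eigenvalues of $G_N$, or those of $G_{N+1}$, at $\sqrt{2N}$ and divide by $\delta$. For each $k$, the $k$ largest converge jointly in law to the first $k$ terms of a random sequence $\omega_1>\omega_2>\cdots$ that tends to $-\infty$, and $\P[\omega_1\le s]=F_1(s)$ \cite{TW96, RRV11}.
\item[(C)] For $k\in\{N-1,N\}$, the functions $\tilde\varphi_k(x)=\nu\varphi_k(\sqrt{2N}+\delta x)$ converge to $\Ai$ locally uniformly \cite[Theorem 8.22.9]{Sz75}.
\end{enumerate}
By Hermite's equation, $\tilde\varphi_k''=V\tilde\varphi_k$ with $V(x)\ge x-1$. For $R>0$ and $x\ge x_0=R^2+1$, the maximum principle gives $|\tilde\varphi_k(x)|\le|\tilde\varphi_k(x_0)|e^{-R(x-x_0)}$. Hence (C) improves to
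\begin{equation}\label{PR}
\sup_{x\ge-R}e^{Rx}\,|\tilde\varphi_k(x)-\Ai(x)|\longrightarrow0\qquad\text{for every }R>0 .
\end{equation}
Stirling's formula gives
\begin{equation}\label{mass}
\int_\R\varphi_N=\sqrt{2\pi}\,|\varphi_N(0)|\sim2^{3/4}N^{-1/4}=2\delta/\nu .
\end{equation}

We first describe the limiting functions. Write $e_\chi(x)=e^{-\chi x}$ and $\langle f,g\rangle=\int_0^\infty fg$.

\begin{proposition}\label{prop:PII}
For $\chi\ge0$, the problem \eqref{lax} has a unique solution, and
\begin{equation}\label{Fchi}
F^{(\chi)}(s):=F_1(s)\,\frac{1+\alpha(s)+\beta(s)}2=F_1(s)\Big(1+\frac12\big\langle e_\chi,(1-B_s)^{-1}a_s\big\rangle\Big).
\end{equation}
For each $s$, $F^{(\chi)}(s)$ decreases strictly from $F_4(s)$ to $F_1(s)$ as $\chi$ goes from $0$ to $\infty$.
\end{proposition}

\begin{proof}
The problem \eqref{lax} is equivalent to the Volterra system
\begin{equation}\label{volterra}
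\alpha(s)=1+\int_s^\infty q\beta,\qquad\beta(s)=\int_s^\infty e^{-\chi(t-s)}q(t)\alpha(t)\,dt
\end{equation}
for functions bounded near $+\infty$. Iteration gives its unique solution, with $\alpha+\beta=1+\sum_{k\ge1}I_k$, where $I_k$ is a $k$-fold integral. Each $I_k$ equals $\mu^k/k!$ at $\chi=0$ and decreases strictly to $0$ as $\chi\to\infty$. This proves the last assertion.

For \eqref{Fchi} we differentiate in $s$, in the manner of \cite{TW94, FS05}. Let $Q=(1-B_s^2)^{-1}a_s$ and $P=B_sQ$. Then
\[
Q=a_s+B_sP,\qquad P+Q=(1-B_s)^{-1}a_s,\qquad Q(0)=q(s).
\]
Both functions are smooth in $(s,x)$, and they and their derivatives decay faster than any exponential in $x$. The first identity gives $(\partial_s-\partial_x)Q=B_s\partial_sP$. An integration by parts in $P=B_sQ$ gives $\partial_sP=-qa_s+B_s(\partial_s-\partial_x)Q$. Hence $(1-B_s^2)\partial_sP=-qa_s$, and so
\[
\partial_sP=-qQ,\qquad\partial_sQ=\partial_xQ-qP .
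\]
Since $\langle e_\chi,\partial_xQ\rangle=-q+\chi\langle e_\chi,Q\rangle$, the pair $\big(1+\langle e_\chi,P\rangle,\langle e_\chi,Q\rangle\big)$ solves the differential equations in \eqref{lax}. It tends to $(1,0)$ as $s\to+\infty$, so it equals $(\alpha,\beta)$.
\end{proof}

\begin{theorem}[Crossover at the edge]\label{thm:edge}\ \\
Let $N\to\infty$ through even values, with $X=X_N>0$ and $\chi_N:=\delta X_N\to\chi\in[0,\infty)$. Put $\tilde z_*=(z_*-\sqrt{2N})/\delta$. Then for every $s\in\R$,
\[
\P[\tilde z_*\le s]\to F^{(\chi)}(s),\qquad
\P[\tilde z_*\le s,\ c_*=1]\to\chi\int_{-\infty}^s\big(F^{(\chi)}-F_1\big).
\]
The second limit also holds for $s=+\infty$. In particular, if $X_N=o(N^{1/6})$, the rightmost particle has charge $2$ with probability tending to one, and its limit law is $F_4$.
\end{theorem}

\begin{proof}
Fix a sequence $s_N\to s$, and put $\sigma=\sqrt{2N}+\delta s_N$, $h=h_\sigma$ and $b=b_\sigma$.

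\emph{Step 1: an integral equation.} Let $K(x,y)=\sum_{k<N}\varphi_k(x)\varphi_k(y)$. The function $h-\varphi_N$ is the orthogonal projection of $h$ on $\mathcal H_N$. Applying \eqref{orth} to $f=K(x,\cdot)$, we get
\begin{equation}\label{inteq}
h(x)=\varphi_N(x)+\int_\sigma^\infty K(x,y)h(y)\,dy+b\,K(x,\sigma),\qquad x\in\R .
\end{equation}
Integrating against $e^{Xx}$ gives, for real $X$ of either sign,
\begin{equation}\label{req}
r_\sigma(X)=1+\int_\sigma^\infty h\,\psi_X+b\,\psi_X(\sigma),\qquad\psi_X(x)=\frac1{\gamma_N(X)}\int_\R K(x,y)e^{Xy}dy .
\end{equation}
The relation $\varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}$ yields, by telescoping,
\begin{equation}\label{dK}
(\partial_x+\partial_y)K(x,y)=-\sqrt{N/2}\,\big(\varphi_N(x)\varphi_{N-1}(y)+\varphi_{N-1}(x)\varphi_N(y)\big).
\end{equation}
Consequently
\begin{equation}\label{dpsi}
\psi_X'-X\psi_X=-\sqrt{N/2}\,\big(\varphi_{N-1}+\theta(X)\varphi_N\big),\qquad\theta=\gamma_{N-1}/\gamma_N .
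\end{equation}

\emph{Step 2: the function $\theta$.} It is odd. The ladder relations $x\varphi_N+\varphi_N'=\sqrt{2N}\varphi_{N-1}$ and $x\varphi_{N-1}-\varphi_{N-1}'=\sqrt{2N}\varphi_N$ give $\gamma_N'-X\gamma_N=\sqrt{2N}\gamma_{N-1}$ and $\gamma_{N-1}'+X\gamma_{N-1}=\sqrt{2N}\gamma_N$. Thus
\[
\theta'=\sqrt{2N}\,(1-\theta^2)-2X\theta,\qquad\theta(0)=0 .
\]
It follows that $0\le\theta\le1$ for $X\ge0$, and then that $(1-\theta)'\le-\sqrt{2N}(1-\theta)+2X$. Hence
\[
0\le1-\theta(X)\le e^{-\sqrt{2N}X}+2X/\sqrt{2N}\qquad(X\ge0).
\]
In particular $\theta(X_N)\to1$ if $\chi>0$.

\emph{Step 3: rescaling.} For $x,y\ge0$ put
\begin{gather*}
\tilde h(x)=\nu h(\sigma+\delta x),\qquad\tilde K(x,y)=\delta K(\sigma+\delta x,\sigma+\delta y),\\
\tilde\psi_\pm(x)=\frac\delta\nu\,\psi_{\pm X_N}(\sigma+\delta x),\qquad\tilde b=\frac\nu\delta\,b .
\end{gather*}
Then \eqref{inteq} and \eqref{req} become
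\begin{equation}\label{scaled}
\tilde h=\tilde\varphi_N(s_N+\cdot)+\tilde K\tilde h+\tilde b\,\tilde K(\cdot,0),\qquad
r_\sigma(\pm X_N)=1+\langle\tilde h,\tilde\psi_\pm\rangle+\tilde b\,\tilde\psi_\pm(0).
\end{equation}
Integrate \eqref{dK} and \eqref{dpsi} from $+\infty$, where $K$ and $\psi_X$ have Gaussian decay. Since $\sqrt{N/2}\,\delta^2/\nu^2=1/2$, we obtain
\begin{align*}
\tilde K(x,y)&=\frac12\int_{s_N}^\infty\big(\tilde\varphi_N(x+t)\tilde\varphi_{N-1}(y+t)+\tilde\varphi_{N-1}(x+t)\tilde\varphi_N(y+t)\big)\,dt,\\
\tilde\psi_\pm(x)&=\frac12\int_0^\infty e^{\mp\chi_Nt}\big(\tilde\varphi_{N-1}\pm\theta(X_N)\tilde\varphi_N\big)(s_N+x+t)\,dt .
\end{align*}

\emph{Step 4: the limit.} By \eqref{PR}, $\tilde K\to B_s^2$ in Hilbert--Schmidt norm, while $\tilde\varphi_N(s_N+\cdot)\to a_s$ and $\tilde K(\cdot,0)\to B_sa_s$ in $L^2(0,\infty)$. By (B), both $\Phi_N(\sigma)$ and $\Phi_{N+1}(\sigma)$ tend to $F_1(s)>0$. So $\tilde b\to1$ by \eqref{orth} and \eqref{mass}. As $\|B_s\|<1$, the first equation in \eqref{scaled} gives
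\[
\tilde h\longrightarrow(1-B_s^2)^{-1}(1+B_s)a_s=(1-B_s)^{-1}a_s=:v\qquad\text{in }L^2(0,\infty).
\]
The following statements hold both in $L^2(0,\infty)$ and at $x=0$, by \eqref{PR} and Step 2. If $\chi>0$, then $\tilde\psi_+\to B_se_\chi$ and $\tilde\psi_-\to0$. If $\chi=0$, then $\tilde\psi_\pm$ stay bounded and $\tilde\psi_++\tilde\psi_-\to B_se_0$. By Fubini's theorem,
\[
\langle v,B_se_\chi\rangle+(B_se_\chi)(0)=\langle B_sv+a_s,e_\chi\rangle=\langle v,e_\chi\rangle .
\]
In both cases we conclude that
\[
r_\sigma(X_N)+r_\sigma(-X_N)\to2+\langle v,e_\chi\rangle,\qquad
\chi_N\big(r_\sigma(X_N)-r_\sigma(-X_N)\big)\to\chi\langle v,e_\chi\rangle .
\]
Theorem \ref{thm:exact} and \eqref{Fchi} now give $\P[\tilde z_*\le s_N]\to F^{(\chi)}(s)$ and $\delta\,p_1(\sigma)\to\chi\big(F^{(\chi)}(s)-F_1(s)\big)$.

The sequence $s_N\to s$ was arbitrary, so the last convergence is locally uniform and can be integrated over bounded intervals. Since $F_1\le F^{(\chi)}\le F_4$, the variables $\tilde z_*$ are tight. This extends the result to unbounded intervals.
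\end{proof}

\begin{remark}
The limit of $\P[c_*=1]$ is positive for $\chi>0$, and it tends to $1$ as $\chi\to\infty$. Indeed, \eqref{volterra} gives $\chi\beta\to q$ and $\chi(\alpha-1)\to\int_s^\infty q^2$. Hence $\chi(F^{(\chi)}-F_1)\to F_1'$, and Fatou's lemma applies. Also, by the formula $F_1(s)=\det(1-B_s)$ of Ferrari and Spohn \cite{FS05}, we have $F^{(\chi)}(s)=\det(1-B_s+\frac12a_s\otimes e_\chi)$ for $\chi>0$.
\end{remark}

\begin{corollary}[The edge process]\label{cor:airy}
Assume that $\delta X_N\to\chi\in(0,\infty)$. Let $(\omega,\tau)$ have law proportional to
\[
e^{\chi\tau}\,\one_{\#\{j:\ \omega_j>\tau\}\text{ is odd}}\;\P(d\omega)\,d\tau,
\]
where $\P(d\omega)$ is the law in (B). Let $\Pi$ consist of $\tau$ and of a Poisson process of intensity $\chi$ on $(-\infty,\tau)$. For each $k$, the rescaled positions and the charges of the $k$ rightmost particles converge jointly in law to those of the decimation of $\omega$ by $\Pi$.
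\end{corollary}

\begin{proof}
Rescale Theorem \ref{thm:line}. Write the cuts as $\tau-\Gamma_j/\chi_N$, where $\Gamma_0=0$ and $(\Gamma_j)_{j\ge1}$ is a unit Poisson process. Let $H$ be a bounded continuous function of the $k$ rightmost particles. Its mean is $J_N(H)/J_N(1)$, where
\[
J_N(H)=\int_\R e^{\chi_N\tau}\,\E\big[H\,\one_{\text{an odd number of levels exceed }\tau}\big]\,d\tau
\]
and the levels are the rescaled eigenvalues of $G_{N+1}$.

By (B) and Skorokhod's theorem, we may assume that the $j$th largest level converges almost surely to $\omega_j$, for every $j$. For almost every $(\omega,\Gamma,\tau)$, no limiting cut is a level, and the $k$ rightmost particles depend on finitely many levels and cuts. So the expectation in $J_N(H)$ converges for almost every $\tau$. By \eqref{odd}, \eqref{PR} and \eqref{mass}, it is $O(\min(1,e^{-2\chi\tau}))$, uniformly for large $N$. Dominated convergence applies. The limit of $J_N(1)$ is finite, and it is positive because $\omega_1>\omega_2$.
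\end{proof}

\section{The results for the two-charge ensemble on the circle}\label{sec:circle}

On the circle the matrix needs no tilt. Let $\Pi_X$ be a Poisson process of intensity $X$ on $\T$, reweighted so that the empty set counts twice. That is, $\Pi_X$ consists of a random number of independent uniform points, with
\[
\P\big[|\Pi_X|=k\big]=\frac{1+\one_{k=0}}{1+e^{2\pi X}}\,\frac{(2\pi X)^k}{k!},\qquad k\ge0 .
\]
If $\Pi_X$ is empty, one of the two decimations is chosen by a fair coin.

\begin{theorem}[Matrix model]\label{thm:circle}\ \\
Let $X>0$, and let $Y$ be the spectrum of a $\mathrm{COE}_N$ matrix independent of $\Pi_X$. Then the decimation of $Y$ by $\Pi_X$ has the law \eqref{law}. The displacement $\phi$ is independent of the decimated configuration, and its density on $(0,2\pi)$ is proportional to $e^{-X\phi}\sin^{N-1}(\phi/2)$.
\end{theorem}

\begin{proof}
When there is no cut, the double weight cancels the probability $1/2$ of the coin. So by Lemma \ref{lem:mecke} the pattern has density
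\[
\frac{W(y)\,X^Le^{-X\phi}}{C_N\,(1+e^{-2\pi X})}.
\]
Let $f(x)=(e^{ikx})_k$, where $k$ runs in increasing order over the $N$ half-integers from $-n+\frac12$ to $n-\frac12$. Then $f(x-2\pi)=-f(x)$. For $y_1<\dots<y_N<y_1+2\pi$, Vandermonde's formula gives
\[
f(y_1)\wedge\dots\wedge f(y_N)=\prod_{j<l}2i\sin\frac{y_l-y_j}2=i^{N(N-1)/2}\,W(y).
\]
By confluence, $f_c(z)=i^{N(N-1)/2}W_c(z)$. The function $g=f'+\lambda f$ has components $(\lambda+ik)e^{ikx}$. Hence Lemma \ref{lem:open} gives, for every $\lambda>0$,
\[
\int W(y)\,e^{-\lambda\phi}\,du=\Lambda(\lambda)\,W_c(z),\qquad
\Lambda(\lambda)=\frac{1+e^{-2\pi\lambda}}{\prod_{k=1}^n\big(\lambda^2+(k-\frac12)^2\big)} .
\]
The case $\lambda=X$ shows that $(c,z)$ has the law \eqref{law}. It also recovers \eqref{product}.

The case $\lambda=X+t$, $t\ge0$, shows that $\E[e^{-t\phi}\mid c,z]=\Lambda(X+t)/\Lambda(X)$, which proves the independence. To identify the law of $\phi$, let $S_j=\int_0^{2\pi}e^{-\lambda\phi}(2\sin\frac\phi2)^jd\phi$. Then $S_1=(1+e^{-2\pi\lambda})/(\lambda^2+\frac14)$, and two integrations by parts give $(\lambda^2+j^2/4)S_j=j(j-1)S_{j-2}$ for $j\ge3$. Thus $S_{N-1}=(N-1)!\,\Lambda(\lambda)$.
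\end{proof}

The number of unit charges on the circle is denoted by $V_n$ in \cite{DHR17}. Theorem \ref{thm:circle} and \eqref{product} answer our opening question as follows.

\begin{corollary}
The variable $V_n$ has the law of the number of arcs of $\T\setminus\Pi_X$ that contain an odd number of $\mathrm{COE}_{2n}$ eigenvalues. In particular, half this number of arcs is distributed as a sum of independent Bernoulli variables with parameters $X^2/\big(X^2+(k-\frac12)^2\big)$, $1\le k\le n$.
\end{corollary}

\begin{remark}
For $X=n\rho$, it is known that $\E[V_n]/n\to2\rho\arctan(1/\rho)$ \cite{SS14, DHR17}. The arctangent now has a geometric meaning. Differentiating $\log\Lambda$ gives $\E[V_n]=X\,\E[\phi]-2\pi X/(1+e^{2\pi X})$. The density of $\phi$ concentrates where $\cot(\phi/2)=\rho$. So $2\arctan(1/\rho)$ is the limit of the total angle through which the eigenvalues slide.
\end{remark}

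\begin{corollary}[Rigidity of the charge]\label{cor:rigid}
Let $\mathcal Q(I)$ be the total charge in an arc $I$. In the coupling of Theorem \ref{thm:circle},
\[
\big|\mathcal Q(I)-\#(Y\cap I)\big|\le1\qquad\text{for all arcs }I .
\]
Consequently, for an arbitrary sequence of fugacities $X_N>0$, the variables
\[
\sup_I\Big|\mathcal Q(I)-\frac{N|I|}{2\pi}\Big|-\frac{2\sqrt2}{\pi}\Big(\log N-\frac34\log\log N\Big),\qquad N=2,4,6,\dots,
\]
form a tight family.
\end{corollary}

\begin{proof}
The charge distribution is obtained from $Y$ by moving one unit from $u_i$ to $z_i$ for each $i$. These moves are counterclockwise and run along disjoint arcs. So at most one unit enters $I$ and at most one leaves it. The tightness with $\#(Y\cap I)$ in place of $\mathcal Q(I)$ is the COE case of \cite[Corollary 1.3]{CMN18}.
\end{proof}

The bulk limit of the ensemble is described in \cite{F10, SS14} by matrix kernels. It too can be constructed by decimation.

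\begin{corollary}[The bulk process]
Let $X=n\rho$ with $\rho>0$ fixed. Multiply the angles, taken in $[-\pi,\pi)$, by $N/2\pi$. Then the two-charge ensemble converges in law, for the vague topology, to the decimation of the $\mathrm{Sine}_1$ process of unit density by an independent Poisson process of intensity $\pi\rho$.
\end{corollary}

\begin{proof}
The rescaled COE converges to $\mathrm{Sine}_1$ \cite{KS09}, and the rescaled cuts converge to the Poisson process. The decimation is continuous at every pair of disjoint simple configurations whose cuts are unbounded in both directions. The limiting pair has these properties almost surely.
\end{proof}

\begin{remark}
The construction allows an external field. Let $V\in C^1(\T)$ and $X>0$ satisfy $X+V'\ge0$. Give $Y$ the density proportional to $W(y)e^{-\sum V(y_j)}$ and the cuts the intensity $X+V'$, again counting the empty set twice. The void probability in Lemma \ref{lem:mecke} gains the factor $\prod_ie^{V(u_i)-V(z_i)}$, which cancels the field on the openers. The proof of Theorem \ref{thm:circle} then shows that the decimation has density proportional to
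\[
W_c(z)\,e^{-\sum_ic_iV(z_i)}\prod_{c_i=1}\big(X+V'(z_i)\big).
\]
This is the two-charge gas in the potential $V$, with the position-dependent fugacity $X+V'$.
\end{remark}

\end{document}
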